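# Pacing Contests Alleviate Present Bias on Task Graphs without Large Hidden Fans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive present-biased agent can pay exponentially more than necessary to complete a task. Saraf, Karlin and Morgenstern (2020) showed that a race for a small prize can prevent this. Their guarantee needs the cheapest plan to be the unique quickest one, and it holds only in a well-chosen equilibrium. We give a contest that needs neither assumption.

Suppose three or more naive agents face the same task graph, with independent private biases of at most $b$, and the designer sees only their finishing times. Let $\psi$ be the size of the largest *hidden fan*, a sequence of chances to procrastinate that all lead to the same finishing time. Our contest uses private signals and rewards agents for keeping pace with a rival. In *every* equilibrium, each agent's expected cost is at most $b^{2\psi+1}$ times optimal, plus an arbitrarily small fraction of the prize. The designer needs only upper bounds on the horizon, $b$, $\psi$ and the optimal cost. The required prize per agent is a multiple of the optimal cost that depends only on $b$ and $\psi$.

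The factor $b^{2\psi+1}$ is the best possible as the horizon grows. If the designer can see the agents' paths, the factor is $b$ on every task graph. In contrast, races and individual contracts with prizes of this size have exponential cost ratio even when $\psi=0$.

## 1 Introduction

People give too much weight to the effort they must make today, and so they postpone work that only gets harder. Kleinberg and Oren (2014) modeled this *present bias* as a walk through a directed acyclic graph whose edges are the steps of a task. A *naive* agent with bias $b$ multiplies the cost of the next step by $b$ and picks the plan that then looks cheapest. They take one step of it and plan again.

The resulting *cost ratio*, the agent's cost divided by the optimal cost, can be exponential. The standard example is the $n$-fan. On day $i\le n$ the agent can finish at cost $\rho^i$, and before day $n$ they can wait for free. If $1<\rho<b$, tomorrow always looks better than today, and the agent ends up paying $\rho^n$.

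A designer who knows the costs can simply pay for the right behavior. Competition is attractive because its rules need no such knowledge: the first to finish wins, whatever the task is. We ask how far this can be taken. Can one contest protect naive agents on an unknown task, with unknown biases, no matter which equilibrium they play?

### 1.1 Prior Work

Kleinberg and Oren (2014) showed that an exponential cost ratio requires a large fan as a graph minor, and Tang et al. (2017) found the tight bound. *Sophisticated* agents, who anticipate their own bias, have cost ratio at most $b$ (Kleinberg et al., 2016). Designers can help naive agents by deleting edges, placing rewards or penalties, or splitting steps into chunks (Albers and Kraft, 2017, 2019; Halpern and Saraf, 2023; Belova et al., 2026). These interventions are computed from the edge costs.

The closest work is that of Saraf et al. (2020). They let two agents race on a graph with a *dominant* path, meaning a cheapest path that is strictly quicker than all others. A prize of $2b$ times its largest edge cost makes this path an equilibrium. Three gaps remain:

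- On other graphs a race may not help at all (Halpern and Saraf, 2023).
- Even on the $n$-fan, waiting until the last day remains an equilibrium for every prize up to $2(b-\rho)\rho^{n-1}$.
- With private biases, Saraf et al. analyze only the $n$-fan. They ask about general graphs and about other forms of competition.

In economics, Brocas and Carrillo (2001) and Cerrone (2021) study how rivals and companions affect the timing of a task.

We borrow several ideas from elsewhere. Private signals can force an outcome by contagion (Rubinstein, 1989; Abreu and Matsushima, 1992; Halac et al., 2021), and a third party can balance a budget (Holmström, 1982). Our screening stage is a form of the amendment procedure (Shepsle and Weingast, 1984). It loses two factors of comparison error, as in selection with imprecise comparisons (Ajtai et al., 2016). Our knockout stage resembles the urn process of Brandl and Brandt (2024), and we analyze it as one analyzes multiplicative weights (Freund and Schapire, 1999).

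### 1.2 Our Model

A task is a finite directed acyclic graph $G$ with nonnegative edge costs $c(e)$, a source $s$, and sinks $t_1,\dots,t_N$. Some sinks may be unreachable. An agent who reaches $t_A$ has *outcome* $A$, and outcomes are all that the designer sees. Two cases are of special interest.

- **Finishing times.** Start from an ordinary task graph in which each edge takes one day and every path takes at most $N$ days. Make one copy of each vertex for each day. The outcome is then the finishing time, as in Saraf et al. (2020).
- **Paths.** Unroll the graph into a tree. The outcome is then the whole path.

Neither transformation changes the agent's options or costs. Let $d_A(v)$ be the cost of a cheapest path from $v$ to $t_A$. Write $d(A)=d_A(s)$ and $\mathrm{OPT}=\min_A d(A)$.

Suppose a naive agent with bias $\beta$ expects reward $R(A)$ for outcome $A$. At vertex $u$, the agent chooses an edge $(u,v)$ and an outcome $A$ that minimize

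$$\beta\, c(u,v)+d_A(v)-R(A),$$

and moves to $v$. We call $A$ their *target* at this step. Ties may be broken arbitrarily. The last target is the outcome actually reached.

There are $m$ agents, all facing the same task. Their biases are private and are drawn independently from arbitrary distributions on $[1,b]$.

A *contest* draws a state from a finite set, independently of the biases, and shows each agent a private signal of the state. At the end it makes payments that depend on the state and the outcomes. The payments are nonnegative and sum to at most the prize $r$. The contest is *fixed-prize* if they always sum to exactly $r$. Like a race, a contest takes no messages from the agents. In particular, it cannot collect a self-imposed deadline, which would be a commitment device (Ariely and Wertenbroch, 2002).

A strategy assigns a distribution over paths to each signal and bias. In a (Bayes-Nash) *equilibrium*, every path used is a naive response to the payments that the agent expects, given their signal and the others' strategies.

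**Definition 1.** A *$k$-fan* consists of paths $P_0,\dots,P_k$ from $s$ to sinks, together with distinct vertices $u_0,\dots,u_k$ that appear in this order on $P_k$. Each $P_i$ with $i<k$ must follow $P_k$ up to $u_i$, and then avoid all later vertices of $P_k$ up to and including $u_k$. The fan is *hidden* if all its paths have the same outcome. We let $\psi$ be the largest $k$ for which $G$ has a hidden $k$-fan, and we set $\lambda=b^{\psi+1}$.

If distinct paths have distinct outcomes, then $\psi=0$. This holds for the $n$-fan when finishing times are observed, and for every graph when paths are observed.

### 1.3 Summary of Results

We begin with graphs that have a dominant path. Adding private deadlines to a two-agent race makes that path the only equilibrium, at a constant-factor increase in the prize (Theorem 1).

On general graphs, no contest that ranks an agent's outcomes in advance can work with a small prize, even when $\psi=0$ (Theorem 2). This rules out races and individual contracts.

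Our main result is a fixed-prize contest for $m\ge3$ agents that does work (Theorem 3). Given a bound $\Lambda\ge\max(2,\lambda)$ and a prize $r\ge 12(m+2)\Lambda^5\,\mathrm{OPT}$, every agent's expected cost in every equilibrium is at most

$$b^{2\psi+1}\,\mathrm{OPT}+\varepsilon r,$$

where $\varepsilon>0$ is as small as the designer wishes. When paths are observed, naive agents therefore get essentially the guarantee of sophisticated agents on every graph.

No contest can guarantee a smaller factor in all equilibria as $N$ grows (Theorem 4). Moreover, any graph with a large hidden fan has costs that defeat even a fully informed designer (Proposition 1). Large hidden fans are thus exactly the structural obstacle to alleviating present bias by competition.

## 2 Unique Equilibria on Graphs with a Dominant Path

We first show how private signals remove the bad equilibria of a race. Suppose finishing times are observed, and let $N\ge2$.

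Give agent 1 a uniformly random deadline $k\in\{1,\dots,N\}$. Give agent 2 the deadline $k$ or $k+1$ (mod $N$), with equal probability. Each agent sees only their own deadline. The first to finish wins $2r/3$, and ties split this amount. Each agent also holds $r/6$, which passes to their rival if they miss their deadline.

**Theorem 1.** *Suppose $G$ has a dominant path $O$ and $r>6(b-1)\max_{e\in O}c(e)$. Then in the unique equilibrium, both agents always take $O$.*

*Proof.* An agent's payment never increases when they finish later, and every path other than $O$ finishes after day $|O|$.

Suppose that finishing after day $|O|$ lowers an agent's expected payment by at least $r/6$. Since $O$ is cheapest, leaving it in place of an edge $e$ saves at most $(b-1)c(e)<r/6$ in perceived cost. So the agent follows $O$.

This supposition holds for an agent whose deadline is $|O|$. It also holds for an agent whose rival takes $O$ with probability at least $1/2$, because a tie is worth $r/3$.

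Now join two (agent, deadline) pairs if they can occur together. This gives a cycle on all $2N$ pairs, and each pair faces each of its neighbors with probability $1/2$. Taking $O$ therefore spreads from the pairs with deadline $|O|$ to the whole cycle. The same calculation shows that always taking $O$ is an equilibrium. ∎

The right deadline is rarely handed out, but the possibility that a rival holds it is enough. In a general graph, the contest must also work out which outcome deserves to spread.

## 3 Naive Agents and Hidden Fans

We need to know how far an agent can drift while aiming at a few outcomes. The following directed form of the fan bound is implicit in the proof of Tang et al. (2017). Appendix A gives a short proof for completeness.

**Lemma 1.** *Suppose a graph has one sink and no $(k+1)$-fan. At every point of a naive agent's walk, the cost paid so far plus the distance to the sink is at most $b^k$ times the initial distance.*

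**Lemma 2.** *Fix rewards $R$ and a set $S$ of outcomes, at least one of them reachable. Let $M=\max_{A\in S}R(A)$ and $V=\min_{A\in S}\big(d(A)+M-R(A)\big)$.*

1. *A naive agent whose targets all lie in $S$ pays at most $\lambda^{|S|}V/b$.*
2. *If $C$ is a naive agent's first target outside $S$, then $d(C)+M-R(C)\le\lambda^{|S|}V$.*

*Proof.* Add a new sink $t^*$, and an edge $(t_A,t^*)$ of cost $M-R(A)$ for each $A\in S$. Delete the vertices that cannot reach $t^*$. Let $D(v)$ be the distance from $v$ to $t^*$, so that $D(s)=V$. A step whose target is in $S$ is a naive step in this new graph.

Consider any fan in the new graph. Its paths through a given $t_A$ form a hidden fan of $G$ once their last edge is removed, with the last of them in the role of $P_k$. So the fan has at most $|S|(\psi+1)$ paths. By Lemma 1, as long as all targets have been in $S$, the cost $p$ paid so far and the current vertex $u$ satisfy

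$$p+D(u)\le b^{|S|(\psi+1)-1}V=\lambda^{|S|}V/b.$$

This proves the first claim.

Suppose the agent now chooses edge $(u,v)$ and target $C$. Comparing this choice with a cheapest path to $t^*$ gives $c(u,v)+d_C(v)+M-R(C)\le bD(u)$. Hence $d(C)+M-R(C)\le p+bD(u)\le\lambda^{|S|}V$. ∎

In particular, an agent who always targets $A$ pays at most $b^\psi d(A)$. Even an informed designer cannot avoid this loss.

**Proposition 1.** *Let $1<\rho<b$, and fix a graph and a prize $r$. There are edge costs under which an agent with bias $b$ pays at least $\rho^\psi\,\mathrm{OPT}$ in every contest with prize $r$.*

*Proof.* Assume $\psi\ge1$, and take a hidden $\psi$-fan. For each $i\le\psi$, give cost $\rho^i$ to the edge of $P_i$ that leaves $u_i$. Make the other edges of the fan free, and give all remaining edges a cost greater than $r+b\rho^\psi$. Then $\mathrm{OPT}=1$.

The agent plans only paths inside the fan, and these all have the same reward. Since $\rho^{i+1}<b\rho^i$, the agent continues to $u_\psi$ and pays at least $\rho^\psi$. ∎

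## 4 A Contest for General Task Graphs

### 4.1 Rewarding Speed Need Not Help

Call a contest *score-based* if each signal comes with a ranking of the outcomes, and moving up this ranking never lowers the agent's payment, whatever the others do. Races with any number of agents are score-based. So are the contest of Section 2 and all individual contracts, including random ones.

**Theorem 2.** *Let $1<\rho<b$, $n\ge2$, $k=\lfloor\sqrt n\rfloor$ and $N\ge2n+1$. Fix a score-based contest on finishing times with prize $r<(b-\rho)\rho^k$. There is a task with $O(n)$ vertices, $\psi=0$ and $\mathrm{OPT}=1$ on which agent 1, with bias $b$, has expected cost at least $\rho^n/(k+1)!=\rho^{n-o(n)}$ in every equilibrium.*

*Proof.* Take a path $s=v_0,\dots,v_n$ of free edges. From each $v_i$, add an exit whose first edge costs $\rho^i$ and whose other edges are free.

For $i\le k$, let the exits be disjoint and finish on days $\ell_i$, where $\ell_0,\dots,\ell_k$ is a permutation of $k+1,\dots,2k+1$. For $i>k$, let the exits share a tail of $k$ edges, so that exit $i$ finishes on day $i+k+1$. All finishing times are distinct, and there are $O(n+k^2)$ vertices.

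Choose the permutation so that, with probability at least $1/(k+1)!$, it is increasing in agent 1's ranking. In that event the agent passes $v_i$ for each $i<k$, because the next exit pays at least as much and looks cheaper. For $k\le i<n$, waiting saves $(b-\rho)\rho^i>r$ in perceived cost. So the agent pays $\rho^n$. ∎

If the ranking does not depend on the signal, as in a race, we can take $k=n$ in this construction. The cost is then $\rho^n$ for every prize, on a graph with $O(n^2)$ vertices.

A successful contest must therefore let the best outcome for an agent depend on what the rivals do. We pay agents for matching a rival's outcome.

**Theorem 3.** *Fix $m\ge3$, $N\ge2$, $\Lambda\ge2$ and $\varepsilon>0$. There is a fixed-prize contest for $m$ agents and $N$ outcomes, whose signals and prize shares depend only on these four numbers, with the following property. Take any task and any independent biases in $[1,b]$ with $b^{\psi+1}\le\Lambda$, and any positive prize*

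$$r\ge12(m+2)\Lambda^5\,\mathrm{OPT}.$$

*Then an equilibrium exists, and in every equilibrium each agent's expected cost is at most $b^{2\psi+1}\,\mathrm{OPT}+\varepsilon r$.*

The idea is that an agent who may be paid for matching either of two rivals ends up comparing those rivals' outcomes. By chaining such comparisons, the agents' beliefs about one another carry out a selection algorithm. Almost all signals then ask an agent only to copy its result.

For the rest of this section, fix an optimal outcome $A^*$ and set

$$x=\frac{r}{2(m+2)},\qquad K=\frac{x}{3\Lambda^2}.$$

The bound on $r$ gives $\Lambda^3\,\mathrm{OPT}\le K/2$. Call an outcome $A$ *affordable* if $d(A)\le K$, and *cheap* if $d(A)\le\Lambda^2\,\mathrm{OPT}$. Cheap outcomes are affordable.

### 4.2 Cards and Pacers

The signals in our contest are *cards*. A card $f$ consists of two *children* $f_1,f_2$ and two weight functions $w_1,w_2:\{1,\dots,N\}\to[0,1]$. Each child is an outcome or another card. Outcomes have height 0, and a card's height is one more than that of its taller child. If both children are cards, we require that they have equal height.

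A *run* assigns a distribution $\mu_f$ over outcomes to every card $f$. For an outcome $A$, we let $\mu_A$ be the point mass on $A$. We require that each outcome in the support of $\mu_f$ is reached by some naive agent, with bias in $[1,b]$, who faces the rewards

$$R_f(A)=x\big(w_1(A)\mu_{f_1}(A)+w_2(A)\mu_{f_2}(A)\big).$$

A *deck* $\mathcal D$ is a finitely supported distribution over cards. View a card $f$ as a binary tree. A *position* is a pair consisting of a card $f$ in the support of $\mathcal D$ and an internal node of its tree. Each position holds a card. Let $q$ be the distribution that picks a position at depth $k$ of $f$ with probability proportional to $\mathcal D(f)\,4^{-k}$.

**Lemma 3.** *For every deck there is a fixed-prize contest with prize $r$ that deals each agent the card at a random position, and has the following properties.*

1. *The distribution of an agent's position has density at most 2 with respect to $q$, and this density depends only on depth.*
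2. *An equilibrium exists. Every equilibrium determines $m$ runs, indexed mod $m$. Agent $i$ holding card $f$ faces the rewards $R_f$ of run $i+\mathrm{height}(f)$, up to an additive constant.*

*Proof.* Number the agents mod $m$. Choose a *chaser* $i$ uniformly, and deal them the card $f$ at a position drawn from $q$. Choose $j\in\{1,2\}$ uniformly.

If $f_j$ is a card, deal it to agent $i+1$, the *pacer*, and call their outcome the *pace*. Otherwise the outcome $f_j$ is the pace. All other agents get independent draws from $q$. Agents see only their cards, and are not told their roles.

A given agent holds a position $z$ as the chaser with probability $q(z)/m$. They hold it as the pacer with probability $2q(z)/m$ if $z$ is not a root, and with probability 0 if it is. They hold it as an independent draw with probability $\alpha q(z)/m$, for a constant $\alpha\le m-1$. This proves the first claim. It also shows that an agent holding $f$ is the chaser with conditional probability $\kappa(f)\ge1/(m+2)$.

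If the chaser's outcome $A$ equals the pace, pay the chaser $2xw_j(A)/\kappa(f)$, which is at most $r$. Give whatever remains of the prize to agent $i+2$.

An agent's outcome affects their own payment only when they are the chaser. So, up to a constant, agent $i$ holding $f$ expects the rewards $R_f$ computed from agent $i+1$'s behavior on the children of $f$. Equilibria therefore exist by induction on height.

Given an equilibrium, define run $a$ by letting $\mu_f$ be the outcome distribution of agent $a-\mathrm{height}(f)$ when holding $f$. Extend it to cards that are never dealt by induction on height, choosing naive responses arbitrarily. ∎

It remains to design a deck that does well in every run. From now on, fix a run. Probabilities refer to the random construction of cards. Since $\mu_f$ depends only on $f$, it is independent of the random choices made later in building on $f$.

### 4.3 Comparing Two Outcomes

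Call $f$ *narrow* if $\mu_f$ is supported on at most two outcomes, all affordable. Call it *settled on $A$* if $\mu_f$ is the point mass on an affordable outcome $A$.

**Lemma 4.** *Let $S$ consist of one or two affordable outcomes. Suppose every outcome outside $S$ pays at least $x/2$ less than the best-paying outcome in $S$. Then a naive agent's targets all lie in $S$.*

*Proof.* In Lemma 2 we have $V\le K$. A first target outside $S$ would give $x/2\le\Lambda^2K=x/3$, which is false. ∎

Different biases and tie-breaking can split the agents between two outcomes. Our first operation undoes this. To *sharpen* $f$, choose a uniformly random set $H$ of outcomes. Form the card whose children are both $f$, and whose weights are both 1 on $H$ and $1/2$ elsewhere.

**Lemma 5.** *If $f$ is narrow, then its sharpening is supported within the support of $\mu_f$, and is settled with probability at least $1/4$.*

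*Proof.* The reward for $A$ is $2x\mu_f(A)$ if $A\in H$, and $x\mu_f(A)$ otherwise. Some outcome $A$ has $\mu_f(A)\ge1/2$, so Lemma 4 applies to the support of $\mu_f$.

Suppose the support also contains $B\ne A$. With probability $1/4$ we have $A\in H$ and $B\notin H$. Then $A$ pays at least $x$ and every other outcome pays at most $x/2$, so Lemma 4 applies to $\{A\}$. ∎

Our second operation is a comparison with a handicap $h\in[-K,K]$. The *duel* $\mathrm{Duel}_h(f,g)$ has children $f,g$ and constant weights

$$w_1=1-\max(-h,0)/x,\qquad w_2=1-\max(h,0)/x.$$

Thus matching the first child pays $h$ more than matching the second, and the better of the two pays $x$.

The *match* $\mathrm{Match}_h(f,g)$ is this duel sharpened $T$ times independently, where $T$ is chosen later. A match *fails* if its duel is narrow but the match is not settled. By Lemma 5, this has probability at most $(3/4)^T$, whatever the inputs are. A settled card stays settled on the same outcome however it is sharpened.

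**Lemma 6.** *Let $f$ be settled on $A$ and $g$ on $B$. Then $\mathrm{Duel}_h(f,g)$ is supported in $\{A,B\}$. It is settled on $A^*$ if $A=A^*$ and $h>\lambda\,\mathrm{OPT}-d(B)$. The same holds if $B=A^*$ and $-h>\lambda\,\mathrm{OPT}-d(A)$.*

*Proof.* By Lemma 4, all targets lie in $\{A,B\}$. Suppose $A=A^*\ne B$ and some agent targets $B$. Lemma 2 with $S=\{A^*\}$ gives $d(B)+h\le\lambda\,\mathrm{OPT}$. The last claim is symmetric. ∎

### 4.4 Screening Out Expensive Outcomes

A long series of comparisons is dangerous, because each one can raise the cost by a factor of $\lambda$. Once the outcomes being compared are unaffordable, agents may also ignore their rewards altogether. We avoid both problems by comparing every candidate with the same pivot.

Let $X_{0,A}=A$ for each outcome $A$. For rounds $k=1,\dots,N$, define

$$X_{k,A}=\mathrm{Match}_0\big(X_{k-1,A},\,X_{k-1,k}\big)\qquad\text{for every }A.$$

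The *pivot* of round $k$ is $X_{k-1,k}$. Let $Y=X_{N,1}$.

**Lemma 7.** *If none of these $N^2$ matches fails, then $Y$ is settled on a cheap outcome.*

*Proof.* Call a pivot with distribution $\nu$ *strong* if some outcome $B$ satisfies

$$d(B)+x\big(1-\nu(B)\big)\le\Lambda\,\mathrm{OPT}.$$

First we show that some pivot is strong. Suppose $X_{k-1,A^*}$ is settled on $A^*$, and consider its duel with the pivot $\nu$. If some agent has a first target $B\ne A^*$, then Lemma 2 with $S=\{A^*\}$ gives $d(B)+x-x\nu(B)\le\lambda\,\mathrm{OPT}$, so the pivot is strong. Hence $X_{k,A^*}$ remains settled on $A^*$ until a strong pivot appears. If none appears before round $A^*$, then the pivot of that round is settled on $A^*$ and is itself strong.

Next consider a strong pivot $\nu$ with witness $B$, and let $\eta=1-\nu(B)$. We claim that its duel with an *arbitrary* distribution $\mu$ is supported on at most two outcomes, all cheap.

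The outcome $B$ is cheap, so the claim holds if no agent targets anything else. Otherwise, let $C$ be some agent's first target other than $B$. We have $R(B)\ge x(1-\eta)$ and $R(C)\le x(\mu(C)+\eta)$. Lemma 2 with $S=\{B\}$ gives

$$d(C)+x\big(1-\mu(C)\big)\le\Lambda\,d(B)+2x\eta\le\Lambda\big(d(B)+x\eta\big)\le\Lambda^2\,\mathrm{OPT}.$$

So $C$ is cheap. Since $\Lambda^2\,\mathrm{OPT}\le x/48$, both $\mu(C)$ and $\nu(B)$ are at least $47/48$. Thus $B$ pays at least $47x/48$, while any third outcome pays at most $x/24$. Lemma 4 with $S=\{B,C\}$ proves the claim.

After a round with a strong pivot, every $X_{k,A}$ is therefore settled on a cheap outcome. By Lemma 6, later rounds only choose among these outcomes. ∎

### 4.5 A Random Knockout

Screening already gives an outcome within a factor $\Lambda^2$ of optimal. To reach the tight factor $\lambda$, we hold a knockout tournament with random handicaps. While the typical survivor costs much more than $\lambda\,\mathrm{OPT}$, the share of $A^*$ among the survivors grows geometrically. This cannot continue for long.

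Fix $\gamma\le\min(\varepsilon,1/4)$ with $1/\gamma$ a positive integer, and let $J=\lceil\gamma^{-2}\ln N\rceil$. Choose $T$ large enough that

$$\delta:=(N^2+2^J)(3/4)^T+2^{2-T}\le\gamma\Lambda^{-N}.$$

Given $Y$, define random cards $F_0,\dots,F_J$ as follows.

- $F_0=\mathrm{Match}_{K/2}(A,Y)$, for a uniformly random outcome $A$.
- To draw $F_{i+1}$, draw independent copies $f,g$ of $F_i$, using the same $Y$. Draw $h$ uniformly from the midpoints of the $1/\gamma$ equal subintervals of $[-K,K]$. With probability $\gamma$, return $\mathrm{Match}_h(f,g)$. Otherwise return $f$ sharpened $T+1$ times.

Let $\bar d(f)=d(A)$ if $f$ is settled on $A$, and let $\bar d(f)=0$ if $f$ is not settled.

**Lemma 8.** *Fix $Y$ settled on a cheap outcome. For each $i<J$, the card $F_i$ is settled except with probability at most $2^J(3/4)^T$. Moreover,*

$$\frac1J\sum_{i<J}\mathbb E\big[\bar d(F_i)\big]\le\lambda\,\mathrm{OPT}+4\gamma K.$$

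*Proof.* Let $Y$ be settled on $B$. We first check that $\mathrm{Duel}_{K/2}(A,Y)$ is narrow. If $A$ is affordable, this is Lemma 6.

If $A$ is not affordable, Lemma 2 with $S=\{B\}$ shows that a first target $C\ne B$ must satisfy

$$d(C)+R(B)-R(C)\le\Lambda^3\,\mathrm{OPT}\le K/2.$$

For $C=A$ this says $d(A)\le K$. For any other $C$ it implies $x\le K$. Both are false, so the duel is settled on $B$.

By Lemma 6 and induction, $F_i$ is settled unless one of its fewer than $2^{i+1}$ matches above $Y$ fails. This proves the first claim.

Let $p_i$ be the probability that $F_i$ is settled on $A^*$. Since $K/2>\lambda\,\mathrm{OPT}-d(B)$, Lemma 6 gives $p_0\ge1/N$.

Define $\pi(f)=1+(\bar d(f)-\lambda\,\mathrm{OPT})/K-\gamma$ for settled $f$, and $\pi(f)=0$ otherwise. For each $\theta\in[-K,K]$, the handicap satisfies

$$\Pr[h>\theta]=\Pr[-h>\theta]\ge\tfrac12\,(1-\theta/K-\gamma).$$

By Lemma 6, the probability that $\mathrm{Match}_h(f,g)$ is settled on $A^*$, given $f$ and $g$, is at least

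$$\tfrac12\,\mathbf 1[f\text{ is settled on }A^*]\,\pi(g)+\tfrac12\,\mathbf 1[g\text{ is settled on }A^*]\,\pi(f).$$

(If both are settled on $A^*$, the probability is 1 and this expression is at most 1.) Averaging over the independent cards $f$ and $g$ gives $p_i\,\mathbb E[\pi(F_i)]$.

Put $z_i=(\mathbb E[\bar d(F_i)]-\lambda\,\mathrm{OPT})/K$, which lies in $[-1/8,1]$. For $i<J$, the card $F_i$ is unsettled with probability at most $\gamma$, so $\mathbb E[\pi(F_i)]\ge1+z_i-2\gamma$. Hence

$$p_{i+1}\ge p_i\big(1+\gamma(z_i-2\gamma)\big).$$

We have $|z_i-2\gamma|\le1$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Therefore

$$\ln N\ge\ln(p_J/p_0)\ge\gamma\sum_{i<J}(z_i-2\gamma)-\gamma^2J.$$

Dividing by $\gamma J$ shows that the average of the $z_i$ is at most $4\gamma$. ∎

### 4.6 The Contest

*Proof of Theorem 3.* Draw $Y$, draw $I$ uniformly from $\{0,\dots,J-1\}$, and draw $F_I$. Sharpen $F_I$ until its height exceeds that of $F_J$ by $T$. Let the deck be the distribution of the resulting card, and apply Lemma 3. All weights are determined by ratios to $x$, so the signals and shares depend only on $m,N,\Lambda$ and $\varepsilon$.

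Fix an equilibrium and an agent. The agent's position has depth at least $T$ with probability at most $2\sum_{k\ge T}2^{-k}=2^{2-T}$.

Condition instead on a depth $k<T$. Every card in the deck has the same height and has $2^k$ positions at depth $k$. So this conditioning fixes the relevant run and leaves the distribution of $Y$ and $F_I$ unchanged. The agent's card is $F_I$ sharpened at least once. If $F_I$ is settled on $A$, then by Lemma 4 the agent always targets $A$. By Lemma 2 they pay at most $b^\psi d(A)$.

By Lemmas 7 and 8, with probability at least $1-\delta$ the depth is less than $T$, the card $Y$ is settled on a cheap outcome, and $F_I$ is settled. This event contributes at most $b^\psi(\lambda\,\mathrm{OPT}+4\gamma K)$ to the expected cost.

Outside this event, apply Lemma 2 with $S$ the set of all outcomes. Since $0\le R_f\le2x$, the agent pays at most $\Lambda^N(\mathrm{OPT}+2x)\le3x\Lambda^N$.

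Finally, $4b^\psi K\le x$. The expected cost is therefore at most

$$b^{2\psi+1}\,\mathrm{OPT}+\gamma x+3\gamma x\le b^{2\psi+1}\,\mathrm{OPT}+\varepsilon r.\qquad∎$$

**Corollary 1.** *Suppose the designer observes paths, or observes finishing times on a graph whose paths have distinct lengths. Let $U>0$ be an upper bound on $\mathrm{OPT}$. For every $\varepsilon>0$, there is a three-agent contest with prize $60\max(2,b)^5\,U$ in which every agent's expected cost, in every equilibrium, is at most $b\cdot\mathrm{OPT}+\varepsilon U$.*

*Proof.* Here $\psi=0$. Apply Theorem 3 with $\Lambda=\max(2,b)$, and rescale $\varepsilon$. ∎

The third agent is needed only to receive the remainder of the prize. If the designer may keep that remainder, the same proof works for $m=2$.

## 5 The Guarantee Is Tight

Proposition 1 accounts for a factor of $b^\psi$. The remaining factor of $b^{\psi+1}$ is the price of not knowing the task. The reason is that an agent can procrastinate past the best outcome before revealing any preference to the designer.

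**Theorem 4.** *Let $1<\rho<b$, $k\ge0$ and $N\ge2k+3$. Fix any contest on finishing times, with any prize and any number of agents, all of bias $b$. There is a task with $\psi=k$ and $\mathrm{OPT}=1$, and an equilibrium on it, in which agent 1's expected cost is at least*

$$\Big(1-\frac1{N-2k-1}\Big)\,b\rho^{2k}.$$

*Proof.* Let $W=\{2k+2,\dots,N\}$. Consider the finite Bayesian game in which the agents receive their signals, name days in $W$ at no cost, and are paid by the contest. This game has a mixed equilibrium. Choose a day $j\in W$ that agent 1 names with probability at most $1/|W|$.

Build the task as follows. Start with a free path $s=u_0,\dots,u_k$. From each $u_i$, add an exit that finishes on day $j$ and whose first edge costs $\rho^i$.

For each $A\in W\setminus\{j\}$, add a free path $u_k,u_0^A,\dots,u_k^A$. From each $u_i^A$, add an exit that finishes on day $A$ and whose first edge costs $b\rho^{k+i}$. The exits are disjoint, and their other edges are free. Each day in $W$ is reached by exactly $k+1$ paths, which form a fan. So $\psi=k$ and $\mathrm{OPT}=1$.

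Whatever the rewards $R$ are, an agent continues to $u_k$, because the next exit to day $j$ always looks better than the current one. At $u_k$, the option leading to day $A$ has perceived value $b\rho^k-R(A)$, for every $A\in W$ including $j$. So every maximizer of $R$ on $W$ is a naive response, and the equilibrium of the naming game gives an equilibrium on this task.

An agent who chooses $A\ne j$ then procrastinates to $u_k^A$ and pays $b\rho^{2k}$. ∎

As $\rho\to b$ and $N\to\infty$, this bound tends to $b^{2\psi+1}$. For $k=0$, the tasks in the proof differ only in their costs. Hence the factor $b$ in Corollary 1 is optimal even for a designer who knows the graph and observes paths.

## 6 Conclusion

We have determined how much competition can guarantee against present bias when the designer does not know the task. For three or more agents with bounded independent biases, the best factor that holds in all equilibria is $b^{2\psi+1}$, in the limit of many outcomes. It depends only on the procrastination that the designer cannot see. Reaching it requires rewards that adapt to a rival's behavior, since no fixed ranking of outcomes suffices with a small prize.

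Several questions remain. First, our contest asks a lot of the agents. Its cards have height polynomial in $N$, $1/\varepsilon$ and $\log\Lambda$, and $N$ may be exponential when paths are observed. It would be valuable to find simpler rules with a similar guarantee.

Second, we do not know whether two agents suffice on general graphs when the whole prize must be awarded. In that case, whatever the chaser gains the pacer loses, and our induction on height breaks down.

Lastly, we assumed that the agents face the same task and that their biases are bounded. How much of the guarantee survives when tasks are merely similar, or when biases are heavy-tailed?

## A Proof of the Fan Bound

*Proof of Lemma 1.* Let $v_0,v_1,\dots$ be the agent's path, and let $\beta\le b$ be their bias. Write $a_j=c(v_j,v_{j+1})$, and let $D_j$ be the distance from $v_j$ to the sink. Put

$$E_j=D_j-a_j,\qquad \Delta_j=D_{j+1}-E_j\ge0.$$

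Call $j$ a *lapse* if $\Delta_j>0$.

For each lapse $j$, fix a cheapest path from $v_j$ to the sink. Let $v_{\tau(j)}$ be its first vertex after $v_j$ that lies on the agent's path. Its first edge has some cost $a\le D_j-D_{\tau(j)}$. The agent's choice gives $\beta a_j+D_{j+1}\le\beta a+D_j-a$, and so

$$0<\Delta_j\le(\beta-1)(a-a_j)\le(b-1)\big(E_j-D_{\tau(j)}\big).\tag{1}$$

In particular $E_j>D_{\tau(j)}$, which forces $\tau(j)>j+1$. Also $E_j\ge0$ for every $j$, whether or not it is a lapse.

Say that a lapse $i$ is *open at $j$* if $i<j<\tau(i)$. The cheapest paths of the lapses open at $j$, preceded by the corresponding parts of the agent's path, form a fan together with the agent's path. Its last distinguished vertex is $v_j$. So at most $k$ lapses are open at $j$.

Let $n_j(y)$ count the lapses $i$ that are open at $j$ and have $D_{\tau(i)}<y$. This count is nondecreasing in $y$. Define

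$$\Phi_j=\sum_{i<j}a_i+\int_0^{D_j}b^{\,k-n_j(y)}\,dy.$$

Then $\Phi_0=b^kD_0$. The integrand is at least 1, so $\Phi_j\ge\sum_{i<j}a_i+D_j$. It thus suffices to show that $\Phi_{j+1}\le\Phi_j$.

The integral over $(E_j,D_j]$ is at least $a_j$. So it is enough to prove

$$\int_0^{E_j}b^{\,k-n_j(y)}\,dy\ \ge\ \int_0^{D_{j+1}}b^{\,k-n_{j+1}(y)}\,dy.\tag{2}$$

Lapses with $\tau(i)=j+1$ are not counted at any $y\le D_{j+1}$. If $j$ is not a lapse, the two sides of (2) are therefore equal.

If $j$ is a lapse, then on $[0,D_{j+1}]$ we have $n_{j+1}(y)=n_j(y)+\mathbf 1[y>D_{\tau(j)}]$. Using (1) and the monotonicity of $n_{j+1}$,

$$\int_0^{E_j}\big(b^{\,k-n_j(y)}-b^{\,k-n_{j+1}(y)}\big)\,dy=(b-1)\int_{D_{\tau(j)}}^{E_j}b^{\,k-n_{j+1}(y)}\,dy\ \ge\ \Delta_j\,b^{\,k-n_{j+1}(E_j)}\ \ge\ \int_{E_j}^{D_{j+1}}b^{\,k-n_{j+1}(y)}\,dy.$$

This is (2). ∎
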